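# Splicing Out the Nicks: Kernel Estimation of a Recurrent Event Rate under Informative Censoring and Linear Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment estimator of a recurrent event rate averages subject-specific kernel smoothers over the risk set, so it has a small jump, or nick, at every censoring time. We ask what the nicks estimate and what remains when they are cut out. Suppose that each subject's unobserved intensity obeys a linear stochastic differential equation of order $d$, with common but unknown time-varying coefficients and martingale noise. Censoring may depend on this intensity in an unspecified way, provided that it does not anticipate the noise, coincide with a jump of the noise, or react instantly to an event. We show that the nicks estimate the selection effect of censoring, and that splicing the moment estimators of $d+1$ strata into one smooth curve recovers the marginal rate. This requires an initial period without censoring, a non-singular Wronskian for the strata, and regularity conditions. If the event rate given the censoring time has Hölder smoothness $\beta>d-1$, the spliced estimator attains the rate $n^{-(\beta-d+1)/(2\beta+1)}$, which is minimax for both the rate function and its integral. For $\beta\le d-1$ no uniformly consistent estimator exists. With undersmoothing the estimator is asymptotically normal, and for $d\ge2$ a random reweighting of the nicks gives a simultaneous confidence band.

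**Keywords:** boundary kernel; dynamic frailty; informative censoring; minimax rate; product integral; rate function; recurrent events

## 1. Introduction

In follow-up studies of recurrent events, the subjects with the most frequent events are often the first to be lost. The event rate among those still observed then differs from the rate in the population. This paper shows that the difference can be recovered from a feature of a kernel estimator that has been regarded as a defect.

Chiang, Wang & Huang (2005) compared two kernel estimators of the rate function under independent censoring. Their least squares estimator smooths a Nelson–Aalen type estimator. Their moment estimator first smooths each subject's events, using a boundary kernel at that subject's censoring time, and then averages over the risk set. It has a nick whenever a subject leaves, and they suggested smoothing it a second time. A nick, however, compares the departing subject's estimated rate with the average rate of those who stay. This suggests cutting the nicks out and asking what the remaining curve estimates.

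Distribution-free work on dependent censoring of recurrent events has two main lines. Wang, Qin & Chiang (2001) and Wang & Chiang (2002) let censoring depend on an unobserved frailty that is constant in time and multiplies the rate. Miloslavsky *et al.* (2004), Cook *et al.* (2009) and Baer *et al.* (2023) treat censoring that is explained by observed variables. Neither line covers a subject who drops out because of an unobserved relapse.

The ideas closest to ours come from settings in which the subject's trajectory is itself measured. The split of a changing average into individual change and selection goes back to Price (1970); Rebke *et al.* (2010) applied it to selective disappearance from a cohort. Diggle, Farewell & Henderson (2007) corrected for dropout by accumulating mean increments under martingale random effects, and Aalen & Gunnes (2010) developed an autoregressive version. Liebl & Rameseder (2019) integrated the risk-set average of the derivatives of noiselessly observed curves, which allows dropout to depend on a random polynomial component. Aue, Hörmann & Ofner (2026) obtained nearly minimax estimators for a first-order linear Gaussian equation when dropout is determined by observed values. In our problem the trajectory is never observed, its dynamics are unknown, and dropout depends on it.

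Let $N(t)$, $0\le t\le T_0$, count the events that would be seen without censoring, and let $Y\le T_0$ be the censoring time. Fix $0\le t_0<y_0<\tau<T_0$. We assume $Y>y_0$ and estimate the rate on $\mathcal T=[y_0,\tau]$. Each subject has an observed stratum label $g$, determined by time $t_0$. For example, $g$ may record whether an early event occurred. Define the observable function $m_k$ by
$$m_k(u,y)\,du=E\{dN(u)\mid g=k,\,Y=y\},\qquad t_0<u\le y .$$
Our model, of a given order $d\ge1$, refers to a filtration $(\mathcal F_t)$ that may contain unobserved information and for which $g$ is $\mathcal F_{t_0}$-measurable.

**(A1)** $N$ has intensity $\mu(t-)$, where $\mu,\dots,\mu^{(d-2)}$ are absolutely continuous, $\mu^{(d-1)}$ is càdlàg, all have integrable suprema, and
$$d\mu^{(d-1)}(t)=\Big\{a(t)+\sum_{l=0}^{d-1}\kappa_l(t)\mu^{(l)}(t)\Big\}dt+dM(t).\tag{1}$$
Here $M$ is a martingale and $a,\kappa_0,\dots,\kappa_{d-1}$ are bounded deterministic functions.

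**(A2)** $Y$ is a stopping time, and almost surely $M$ does not jump at $Y$.

**(A3)** As $x\downarrow0$,
$$E\big[\,|m_g(Y-x,Y)-E\{\mu(Y-x)\mid g,Y\}|\;1(Y\le\tau)\big]=o(x^{d-1}).$$

The target is the marginal rate $\lambda(t)=E\mu(t)$. Assumption (A3) says that the events just before censoring reflect the intensity at that time. It holds if $N$ is a Cox process that is conditionally independent of $Y$ given the path of $\mu$. It still holds if the events of such a process affect the censoring hazard after a fixed delay. No form is imposed on the dependence of that hazard on the present and past of $\mu$.

With $d=1$, equation (1) contains both the additive and the multiplicative frailty model simulated by Chiang *et al.* (2005), and one need not know which holds. It also contains square-root diffusion frailties and two-state Markov-modulated Poisson processes. With general $d$ it contains the factor models $\mu=\phi_0+\sum_{l=1}^dZ_l\phi_l$, where the smooth functions $\phi_l$ are unknown and $\phi_1,\dots,\phi_d$ have a non-vanishing Wronskian. We know of no earlier estimator of $\lambda$ that is consistent over this class, even for $d=1$.

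Under the regularity conditions of section 4 we obtain three results. First, the accumulated nicks converge to the selection effect of censoring, and removing them identifies $\lambda$. Secondly, the resulting estimator has the minimax rate, and the minimax rate for the cumulative rate function is no faster. Thirdly, the nicks also determine the sampling error of the correction, which leads to confidence intervals. Section 2 defines the estimator and section 3 the intervals. Section 4 states the theory, section 5 works out an example, and section 6 discusses limitations.

## 2. Estimation methods

We observe $n$ independent copies of $(g,Y,N(\cdot\wedge Y))$. Let $\beta>d-1$ and $\ell=\lceil\beta\rceil-1$. Let $K$ be a symmetric density that is $d$ times continuously differentiable on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere. Following Gasser & Müller (1979), for $s\ge0$ let $K(s,x)$ be $K(x)$ times the polynomial in $x$ of degree at most $\ell$ for which
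$$\int_{-s}^1x^jK(s,x)\,dx=1(j=0),\qquad j=0,\dots,\ell .$$
The subject-specific smoother and the moment estimator of stratum $k$ are
$$\hat\lambda_i(t)=\frac1h\int_0^{Y_i}K\Big(\frac{Y_i-t}h,\frac{t-u}h\Big)dN_i(u),\qquad 
\hat r_k(t)=\frac1{R_k(t)}\sum_{g_i=k,\;Y_i>t}\hat\lambda_i(t),$$
where $h$ is the bandwidth and $R_k(t)$ is the number of terms in the sum. Label the subjects so that $Y_1<\dots<Y_J$ are the censoring times in $\mathcal T$.

With a single stratum there are two obvious ways to cut out the nicks:
$$\hat r(t)-\sum_{Y_j\le t}\{\hat r(Y_j)-\hat r(Y_j-)\}\qquad\text{and}\qquad \hat r(t)\prod_{Y_j\le t}\frac{\hat r(Y_j-)}{\hat r(Y_j)}.\tag{2}$$
The first will turn out to be right for additive frailty and the second for multiplicative frailty. In general a nick must be carried forward in time according to (1). A comparison between strata does this without estimating the coefficients.

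For a function $x$ write $\mathcal Jx=(1,x,x',\dots,x^{(d-1)})^{\mathsf T}$. Coordinates are numbered $0,\dots,d$, with unit vectors $e_0,\dots,e_d$. Let $\mathcal S$ be the set of stratum labels. We form a square matrix $\hat W(t)$ of order $d+1$ whose column $k$ is $\mathcal J\hat r_k(t)$ for $k\in\mathcal S$, with derivatives taken from the right. Prior knowledge allows some strata to be replaced by known columns:

- **(D1)** Nothing is known about the coefficients. Take $\mathcal S=\{0,\dots,d\}$.
- **(D2)** It is known that $a=0$. Take $\mathcal S=\{1,\dots,d\}$ and let column 0 be $e_0$.
- **(D3)** The $\kappa_l$ are known. Take $\mathcal S=\{0\}$ and let column $k\ge1$ be $(0,v_k,\dots,v_k^{(d-1)})^{\mathsf T}$, where $v_1,\dots,v_d$ are linearly independent solutions of $v^{(d)}=\sum_l\kappa_lv^{(l)}$.

Let $\hat p$ be the vector of stratum proportions, with zeros outside $\mathcal S$. We choose the piecewise constant weight vector $\hat c(t)$ that starts at $\hat p$ and makes $\hat W(t)\hat c(t)$ continuous. Explicitly, put
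$$T_j=\hat W(Y_j)^{-1}\hat W(Y_j-),\qquad \hat\Psi(t)=\prod_{Y_j\le t}T_j,\qquad \hat c(t)=\hat\Psi(t)\hat p,$$
with later factors on the left. The *spliced estimator* is
$$\check\lambda(t)=e_1^{\mathsf T}\hat W(t)\hat c(t).\tag{3}$$
It has $d-1$ continuous derivatives. We set it to zero if a risk set is empty or a required inverse does not exist.

For $d=1$, design (D3) with $\kappa_0=0$ and design (D2) give the two curves in (2). For general $d$, design (D3) with all $\kappa_l=0$ is the construction of Liebl & Rameseder (2019), applied to the smoothers $\hat\lambda_i$. Design (D1) is our main interest.

Write $\xi_j=\mathcal J\hat\lambda_j(Y_j)$ and $n_j=R_{g_j}(Y_j)+1$. Removing one term from an average gives
$$\hat W(Y_j-)-\hat W(Y_j)=n_j^{-1}\{\xi_j-\hat W(Y_j)e_{g_j}\}e_{g_j}^{\mathsf T},\qquad 
T_j=I+n_j^{-1}\{\hat W(Y_j)^{-1}\xi_j-e_{g_j}\}e_{g_j}^{\mathsf T}.\tag{4}$$
Thus (3) resembles Efron's (1967) redistribution to the right. The weight of a departing subject passes to the combination of columns that matches the subject's estimated level and derivatives at exit.

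## 3. Bootstrap methods

Put $\hat\Phi=\hat W\hat\Psi$ and define the rescaled nicks
$$\hat z_j=\hat\Phi(Y_j)^{-1}\{\hat W(Y_j-)-\hat W(Y_j)\}\hat c(Y_j-).$$
A standard error for $\check\lambda(t)$ is given by
$$se^2(t)=\sum_{Y_j\le t}\{e_1^{\mathsf T}\hat\Phi(t)\hat z_j\}^2+\sum_{Y_i>t}\Big[\frac{\hat c_{g_i}(t)\{\hat\lambda_i(t)-\hat r_{g_i}(t)\}}{R_{g_i}(t)}\Big]^2,\tag{5}$$
and pointwise intervals use normal quantiles.

For $d\ge2$, a simultaneous band is obtained with Gaussian multipliers, a device used for recurrent events by Lin *et al.* (2000).

1. Draw independent standard normal variables $\zeta_1,\dots,\zeta_J$.
2. Compute $U^*(t)=e_1^{\mathsf T}\hat\Phi(t)\sum_{Y_j\le t}\zeta_j\hat z_j$.
3. By repeating steps 1 and 2, find the conditional $(1-\alpha)$ quantile $Q^*_{1-\alpha}$ of $\sup_{\mathcal T}|U^*|$ given the data.
4. Report the band $\check\lambda(t)\pm Q^*_{1-\alpha}$, $t\in\mathcal T$.

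Like the condensed bootstrap of Chiang *et al.* (2005), this procedure never returns to the raw event times.

## 4. Asymptotic properties

Put $X=\mathcal J\mu$. Then (1) reads $dX=AX\,dt+e_d\,dM$. Row 0 of $A(t)$ is zero, row $l$ is $e_{l+1}^{\mathsf T}$ for $1\le l<d$, and row $d$ is $(a,\kappa_0,\dots,\kappa_{d-1})$. For $k\in\mathcal S$ let
$$G_k(t)=P(g=k,Y>t),\qquad w_k(t)=E\{X(t)\mid g=k,Y>t\},\qquad r_k=e_1^{\mathsf T}w_k .$$
Let $W$ have the columns $w_k$, $k\in\mathcal S$, and the same known columns as $\hat W$. Let $p=E\hat p$. Throughout, the design is one of (D1)–(D3), and any prior knowledge that it uses is correct. Vectors and matrices carry the Euclidean norm. The regularity conditions are as follows.

**(A4)** On $\mathcal T$, $P(g=k,Y\in dy)$ has a density $f_k\le C_0$, and $G_k(\tau)\ge1/C_0$.

**(A5)** On $[t_0,y]$, the derivatives of $m_k(\cdot,y)$ of orders $0,\dots,\ell$ are bounded by $C_0$, and the last is Hölder continuous with exponent $\beta-\ell$ and constant $C_0$. For each $q\ge2$, the $q$th factorial moment measure of $N$ on $(t_0,Y]$, given $(g,Y)$, has a density bounded by a constant $C_q$.

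**(A6)** On $\mathcal T$, $W$ is invertible and $|A|,|W|,|W^{-1}|\le C_0$.

**(A7)** $\beta>d-1$ and $h=h_0n^{-\gamma}$, where $h_0>0$ and $1/(2\beta+1)\le\gamma<1/(2d-1)$.

For $d=1$ and design (D1), invertibility means that the at-risk rates of the two strata do not meet. We first identify the rate. Let $b_k(t,y)$ be the value at $t$ of $\mathcal Jm_k(\cdot,y)$.

**Theorem 1.** *Suppose that (A1)–(A6) hold with $\beta>d-1$. Then, on $\mathcal T$,*
$$w_k(t)=E\{b_k(t,Y)\mid g=k,Y>t\},\qquad k\in\mathcal S.\tag{6}$$
*The matrix $W$ is Lipschitz, and almost everywhere*
$$W'=AW+S,\qquad S(t)=\sum_{k\in\mathcal S}\frac{f_k(t)}{G_k(t)}\{w_k(t)-b_k(t,t)\}e_k^{\mathsf T}.\tag{7}$$
*Let $\Psi$ solve $\Psi'=-W^{-1}S\Psi$ with $\Psi(y_0)=I$, and put $\Phi=W\Psi$ and $c=\Psi p$. Then $\Phi'=A\Phi$ and*
$$\lambda(t)=e_1^{\mathsf T}W(t)c(t).\tag{8}$$
*In particular, the law of the observed data determines $\lambda$ on $\mathcal T$.*

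*Proof.* See appendix.

In (7), $AW$ is the change within subjects and $S$ is the change caused by selection. The unknown matrix $A$ does not enter (8).

The next lemma collects the moments of the individual smoothers. Let $\mathcal Y$ be the σ-field generated by all the pairs $(g_i,Y_i)$, and put
$$\nu=\int_{-1}^1K(1,x)^2dx,\qquad \nu_*=\int_0^1\{(\partial_x-\partial_s)^{d-1}K(s,x)|_{s=0}\}^2dx .$$

**Lemma 1.** *Suppose that (A5) and (A7) hold. For large $n$, $0\le l<d$, integers $q\ge2$ and $s,t\in[y_0,Y_i\wedge\tau]$,*
$$|E\{\hat\lambda_i^{(l)}(t)\mid\mathcal Y\}-\partial_t^lm_{g_i}(t,Y_i)|\le Ch^{\beta-l},\qquad E\{|\hat\lambda_i^{(l)}(t)|^q\mid\mathcal Y\}\le C(q)h^{1-q(l+1)},\tag{9}$$
$$|\operatorname{Cov}\{\hat\lambda_i^{(l)}(s),\hat\lambda_i^{(l)}(t)\mid\mathcal Y\}|\le Ch^{-2l-1}\{h+1(|s-t|\le2h)\}.\tag{10}$$
*Moreover, uniformly in $i$,*
$$\begin{aligned}h^{2d-1}\operatorname{Var}\{\hat\lambda_i^{(d-1)}(Y_i)\mid\mathcal Y\}&=\nu_*m_{g_i}(Y_i,Y_i)+o(1)&&\text{if }Y_i\le\tau,\\ h\operatorname{Var}\{\hat\lambda_i(t)\mid\mathcal Y\}&=\nu\, m_{g_i}(t,Y_i)+o(1)&&\text{if }Y_i>t+h.\end{aligned}\tag{11}$$

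*Proof.* See appendix.

Put $\varepsilon_n=(nh^{2d-1})^{-1/2}$. Let $\Gamma(t,s)=e_1^{\mathsf T}\Phi(t)\Phi(s)^{-1}e_d$, which is the Green function of the differential operator in (1). With $B$ a standard Brownian motion, define
$$U(t)=\int_{y_0}^t\Gamma(t,s)\sigma(s)\,dB(s),\qquad \sigma^2(s)=\nu_*\sum_{k\in\mathcal S}\frac{c_k(s)^2m_k(s,s)f_k(s)}{G_k(s)^2}.$$

**Theorem 2.** *Suppose that (A1)–(A7) hold.*

*(i) Uniformly in $t\in\mathcal T$, the accumulated nicks $\sum_{Y_j\le t}\{\hat W(Y_j)-\hat W(Y_j-)\}$ converge in probability to $\int_{y_0}^tS(s)\,ds$.*

*(ii) For each $t\in\mathcal T$, $\check\lambda(t)-\lambda(t)=O_p(\varepsilon_n)$. Also $\int_{\mathcal T}|\check\lambda-\lambda|=O_p(\varepsilon_n)$ and, if $d\ge2$, $\sup_{\mathcal T}|\check\lambda-\lambda|=O_p(\varepsilon_n)$. These bounds are uniform over all models with the same constants in (A4)–(A6). For $\gamma=1/(2\beta+1)$, $\varepsilon_n$ is a constant multiple of $n^{-(\beta-d+1)/(2\beta+1)}$.*

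*(iii) Let $\gamma>1/(2\beta+1)$. If $d\ge2$, then $\varepsilon_n^{-1}(\check\lambda-\lambda)$ converges weakly to $U$ in $C(\mathcal T)$. If $d=1$, then for each $t\in\mathcal T$ the variable $\varepsilon_n^{-1}\{\check\lambda(t)-\lambda(t)\}$ is asymptotically normal with mean zero and variance*
$$\nu\sum_{k\in\mathcal S}\frac{c_k(t)^2r_k(t)}{G_k(t)}+\operatorname{Var}U(t).\tag{12}$$

*Proof.* See appendix.

For $d=1$ and $\beta=2$ the rate is $n^{-2/5}$, the one that Chiang *et al.* (2005) obtained under independent censoring. For $d\ge2$ the noise of the nicks dominates the local smoothing noise. The limiting error then solves the subjects' own equation (1), with $a=0$ and $dM=\sigma\,dB$, and the uniform rate has no logarithmic factor.

**Theorem 3.** *Suppose that (A1)–(A7) hold with $\gamma>1/(2\beta+1)$. At each $t\in\mathcal T$ where the limiting variance in theorem 2(iii) is positive, $\{\check\lambda(t)-\lambda(t)\}/se(t)$ is asymptotically standard normal. If $d\ge2$ and $\int_{\mathcal T}\sigma^2>0$, the coverage probability of the band in section 3 tends to $1-\alpha$.*

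*Proof.* See appendix.

One might hope that another method, or integration over time, would give a faster rate. The last theorem rules this out. Write $\Lambda(t)=\int_{y_0}^t\lambda$.

**Theorem 4.** *Let $d\ge1$, $\beta>0$ and $t\in(y_0,\tau]$. Let $\mathcal P$ be the class of models satisfying (A1)–(A6) for design (D1), with sufficiently large fixed constants. Let $\theta$ be either $\lambda(t)$ or $\Lambda(t)$. There is a constant $c_0>0$ such that, for all large $n$,*
$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P\big\{|\hat\theta-\theta|\ge c_0\,n^{-(\beta-d+1)_+/(2\beta+1)}\big\}\ge\tfrac14 .$$
*The bound persists if all $\kappa_l$ are known to be zero and $N$ is known to be a Cox process.*

*Proof.* See appendix.

For $\beta>d-1$, theorems 2 and 4 show that $\check\lambda(t)$ and $\int_{y_0}^t\check\lambda$, with $\gamma=1/(2\beta+1)$, have the minimax rate over $\mathcal P$. For $\beta\le d-1$ no estimator is uniformly consistent. The proof also shows that $\lambda$ is not identified if $M$ is allowed to jump at $Y$.

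## 5. An example

The limits can be computed exactly in a model of relapse and remission. Let $\chi(t)\in\{0,1\}$ be an unobserved stationary Markov chain that switches at rate 1 in each direction. Given $\chi$, events are Poisson with intensity $\mu=1+6\chi$, and censoring occurs independently with hazard $\tfrac32\chi(t)$ for $t>1$. Subjects are therefore lost only during relapses. Take $(t_0,y_0,\tau,T_0)=(\tfrac12,1,4,5)$ and $g=1\{N(\tfrac12)\ge1\}$. Then (A1)–(A4) hold with $d=1$, $a=8$ and $\kappa_0=-2$, and $\lambda\equiv4$.

For $t\ge1$, the probability $\pi(t)=P\{\chi(t)=1\mid Y>t\}$ solves $\pi'=1-2\pi-\tfrac32\pi(1-\pi)$. With $x=e^{-5(t-1)/2}$, the solution is $\pi=(3+2x)/(9+x)$. The corresponding probabilities in the two strata solve the same equation from different initial values. They never meet, so (A6) holds.

Condition (A5) holds with $\beta=2$. To see this, let $F_j(u)=P\{\chi(u)=j,Y>u\mid g=k\}$, and let $L_j(u)$ be the likelihood of $Y=y$ given $\chi(u)=j$ and $Y>u$. Then $m_k=1+6F_1L_1/(F_0L_0+F_1L_1)$. The denominator is constant in $u$ and bounded away from zero, and $(F_1L_1)'=F_0L_1-F_1L_0$ is Lipschitz. The factorial moment densities are at most $7^q$.

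The pooled moment estimator converges to $1+6\pi(t)$. By (7) and theorem 2(i), the first curve in (2) converges to
$$4+6\int_1^t(1-2\pi)=2+2t-8\log\{10/(9+x)\}.$$
Table 1 shows that plain subtraction of the nicks overcorrects, because it treats a relapse as permanent. Design (D1) is consistent without using the switching rates or the form of the hazard.

**Table 1.** Probability limits of three estimators when the true rate is 4

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Moment estimator | 4.00 | 3.09 | 3.01 | 3.00 |
| Nicks subtracted | 4.00 | 5.23 | 7.16 | 9.16 |
| Spliced estimator, design (D1) | 4.00 | 4.00 | 4.00 | 4.00 |

The constant-frailty method of Wang *et al.* (2001) does not apply here. It rests on the identity $E\{\mu(t)\mid Y>t\}/E\{N(t)\mid Y>t\}=\lambda(t)/\int_0^t\lambda$, which would give $t\{1+6\pi(t)\}=E\{N(t)\mid Y>t\}$. The right derivatives of the two sides at $t=1$ are $4-\tfrac94$ and $4-\tfrac98(1-e^{-2})$.

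## 6. Discussion

The nicks of the moment estimator record how the departing subjects differ from those who remain. Smoothing them over leaves the selection bias in the curve. Under linear latent dynamics, splicing them out removes the bias at the best possible rate. The strata act like the instruments used to eliminate time-varying individual effects in panel data (Holtz-Eakin, Newey & Rosen, 1988). They may affect censoring freely, but they must share the coefficients in (1).

The order $d$ is taken as known, and we have not treated data-driven bandwidths or studied finite-sample behaviour. The variance can be large when $W$ is nearly singular. Our optimality claim concerns the rate over the whole class $\mathcal P$. It does not concern the constant or smaller models: with a constant multiplicative frailty, for instance, Wang *et al.* (2001) estimate the cumulative rate at the root-$n$ rate.

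## Appendix

### Proof of theorem 1

On $\{Y\le\tau\}$, Taylor's formula gives
$$\Big|\mu(Y-x)-\sum_{l<d}\mu^{(l)}(Y)\frac{(-x)^l}{l!}\Big|\le x^{d-1}\sup_{Y-x\le s\le Y}|\mu^{(d-1)}(s)-\mu^{(d-1)}(Y)|.$$
By (A2) and dominated convergence, the supremum tends to zero in $L^1$. Since $\beta>d-1$, (A5) gives the analogous expansion of $m_g(Y-x,Y)$, with a uniform remainder $o(x^{d-1})$. Take conditional expectations in the first expansion and subtract the second. By (A3), the resulting random polynomial of degree less than $d$ is $o(x^{d-1})$ in $L^1$. Its coefficients therefore vanish, one after another, and
$$E\{X(Y)\mid g,Y\}=b_g(Y,Y)\quad\text{on }\{Y\le\tau\}.\tag{13}$$

Put $\rho_k=G_kw_k$. Since $g$ is $\mathcal F_{y_0}$-measurable and $Y>y_0$, optional stopping gives
$$E\{1(g=k)X(t\wedge Y)\}=\rho_k(y_0)+\int_{y_0}^tA(s)\rho_k(s)\,ds .$$
By (13), the left side equals $\rho_k(t)+\int_{y_0}^tb_k(s,s)f_k(s)\,ds$. Hence $\rho_k$ is Lipschitz and
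$$\rho_k'(t)=A(t)\rho_k(t)-f_k(t)b_k(t,t).\tag{14}$$
As $G_k'=-f_k$, this is column $k$ of (7). The known columns satisfy $w'=Aw$ by construction, so (7) holds.

For (6), put $\tilde\rho_k(t)=E\{1(g=k,Y>t)b_k(t,Y)\}$, which is continuous on $\mathcal T$. We compare the coordinates of $\tilde\rho_k$ and $\rho_k$. Coordinate 0 of each is $G_k$. Coordinate 1 of each is a density of the measure $E\{1(g=k,Y\ge t)\,dN(t)\}$, by the definitions of $m_k$ and of the intensity, so these also agree. For $1\le l<d$, write $b_{k,l}(t\wedge Y,Y)$ as the integral of its derivative and take expectations. This gives
$$\tilde\rho_{k,l}'(t)=\tilde\rho_{k,l+1}(t)-f_k(t)b_{k,l}(t,t).$$
Row $l$ of (14) is the same relation for $\rho_k$. Induction and continuity yield $\tilde\rho_k=\rho_k$, which is (6).

Finally, $\Phi'=(AW+S)\Psi-S\Psi=A\Phi$, and $\Phi(y_0)p=\sum_{k\in\mathcal S}p_kw_k(y_0)=EX(y_0)$. The function $EX(t)$ solves the same linear equation, so $EX(t)=\Phi(t)p$. This proves (8). By (6) and (7), the quantities $W$, $S$ and $p$ depend only on the observed law and the known columns. ∎

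### Proof of lemma 1

Take $h<y_0-t_0$. We have $\hat\lambda_i^{(l)}(t)=\int_{t_0}^{Y_i}k_{l,t}(u)\,dN_i(u)$, where $k_{l,t}(u)$ is $h^{-1-l}(\partial_x-\partial_s)^lK$ evaluated at $((Y_i-t)/h,(t-u)/h)$. This function is bounded by $Ch^{-1-l}$ and vanishes for $|u-t|>h$.

For every polynomial $P$ of degree at most $\ell$, the identity $\int_{t_0}^{Y_i}k_{0,t}P=P(t)$ holds for all $t\in[y_0,Y_i]$. Differentiating it gives $\int_{t_0}^{Y_i}k_{l,t}P=P^{(l)}(t)$. Applied to the Taylor polynomial of $m_{g_i}(\cdot,Y_i)$, this proves the first bound in (9). By (A5), the number of events in a window of length $2h$ has conditional $q$th moment at most $C(q)h$, which proves the second.

The covariance in (10) equals $\int_{t_0}^{Y_i}k_{l,s}(u)k_{l,t}(u)m_{g_i}(u,Y_i)\,du+O(h^{-2l})$. The remainder comes from the second factorial moment and the product of the means. This gives (10), and a change of variable gives (11). ∎

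### Proof of theorem 2

The nicks in the derivatives need not have bounded total variation, so the usual continuity of product integrals cannot be applied directly to $\hat\Psi$. We condition on $\mathcal Y$ and use a martingale in reversed time. The constants in steps 1–3 depend on the model only through the constants in (A4)–(A6).

Put
$$\delta_n=n^{-1/2}\log n,\qquad B_n=h^{\beta-d+1}+\delta_n,\qquad\vartheta_n=\varepsilon_n^{2/3}.$$
By (A7), $\varepsilon_n$ is proportional to a negative power of $n$, $\delta_n=o(\varepsilon_n)$ and $B_n=O(\varepsilon_n)$. If $\gamma>1/(2\beta+1)$, then $B_n=o(\varepsilon_n)$. Write $W_j=W(Y_j)$, $\bar b_j=b_{g_j}(Y_j,Y_j)$ and $\eta_j=\xi_j-E(\xi_j\mid\mathcal Y)$.

*Step 1: the risk sets.* Put $D_j=(W_j^{-1}\bar b_j-e_{g_j})e_{g_j}^{\mathsf T}$ and $F(t)=-\int_{y_0}^tW^{-1}S$. Let $\Omega_n\in\mathcal Y$ be the event that, for all $t\in\mathcal T$ and $k\in\mathcal S$,
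$$\Big|\frac1n\sum_{g_i=k,\,Y_i>t}b_k(t,Y_i)-G_k(t)w_k(t)\Big|\le\delta_n,\qquad\Big|\frac1n\sum_{Y_j\le t}\frac{D_j}{G_{g_j}(Y_j)}-F(t)\Big|\le\delta_n .$$
By (6) and (7), both expressions are centred averages of bounded independent variables. Apply Hoeffding's inequality on a grid of sufficiently small polynomial mesh, and also to the number of censoring times in each cell. Since the $b_k(\cdot,y)$ are uniformly Hölder continuous, it follows that $P(\Omega_n)\to1$.

From now on we work on $\Omega_n$, conditionally on $\mathcal Y$, and $\|\cdot\|_q$ denotes the conditional $L^q$ norm. The subjects remain independent. Coordinate 0 of the first inequality gives $|R_k/n-G_k|\le\delta_n$. In particular, a subinterval of $\mathcal T$ of length $x$ contains at most $Cn(x+\delta_n)$ censoring times.

Let $\Delta(t)=\hat W(t)-E\{\hat W(t)\mid\mathcal Y\}$. Its row 0 is zero. By (9), Rosenthal's inequality and $nh\to\infty$,
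$$\hat W(t)-W(t)=\Delta(t)+O(B_n),\qquad\|\Delta_{l+1,k}(t)\|_q\le C(q)(nh^{2l+1})^{-1/2}\le C(q)\varepsilon_n .\tag{15}$$
A union bound with $q$ large shows that, with probability tending to one,
$$\max_{j\le J}|\hat W(Y_j)-W_j|\le\vartheta_n.\tag{16}$$
We also have, for every $\iota>0$,
$$\sup_{\mathcal T}|e_1^{\mathsf T}(\hat W-W)|=O_p\{n^\iota(nh)^{-1/2}\}.\tag{17}$$
Indeed, the bias of this row is $O(h^\beta+\delta_n)=O\{(nh)^{-1/2}\}$. The union bound applies to the $Y_j$ together with a grid of mesh $n^{-3}$. Between these points, $\hat r_k$ has derivative at most $Ch^{-2}n^{-1}\sum_i\{N_i(Y_i)-N_i(t_0)\}=O_p(n^2)$ in absolute value, and $W$ is Lipschitz.

Next define the $\mathcal Y$-measurable matrices $\bar T_j=I+D_j/n_j$ and $\bar\Psi_j=\bar T_j\cdots\bar T_1$, with $\bar\Psi_0=I$. Let $\bar\Psi(t)$ be the corresponding step function. As $\bar T_j=I+O(1/n)$, the $\bar\Psi_j$ and their inverses are bounded, and $\bar\Psi$ has bounded variation. The function $F_n(t)=\sum_{Y_j\le t}D_j/n_j$ is within $C\delta_n$ of $F$. Duhamel's identity (Gill & Johansen, 1990) reads
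$$\bar\Psi(t)-\Psi(t)=\Psi(t)\int_{(y_0,t]}\Psi(s)^{-1}\,d(F_n-F)(s)\,\bar\Psi(s-).$$
Integration by parts gives
$$\sup_{\mathcal T}|\bar\Psi-\Psi|\le C\delta_n.\tag{18}$$

*Step 2: linearization of the product.* Let $\mathcal G_j$ be generated by $\mathcal Y$ and the event processes of the subjects $i\ge j$. Set $V_j=\hat W(Y_j)^{-1}$ if $|\hat W(Y_j)-W_j|\le\vartheta_n$, and $V_j=W_j^{-1}$ otherwise. Then $|V_j-W_j^{-1}|\le C\vartheta_n$. Also $V_j$ is $\mathcal G_{j+1}$-measurable, because $\hat W(Y_j)$ involves only subjects who leave after subject $j$. Put
$$H_j=n_j^{-1}\bar\Psi_j^{-1}(V_j\xi_j-W_j^{-1}\bar b_j)e_{g_j}^{\mathsf T}\bar\Psi_{j-1}.$$
On the event (16), formula (4) gives $I+H_j=\bar\Psi_j^{-1}T_j\bar\Psi_{j-1}$, and therefore
$$\hat\Psi(Y_j)=\bar\Psi_j(I+H_j)\cdots(I+H_1).\tag{19}$$

Split $H_j=H_j'+H_j''$, where
$$H_j'=E(H_j\mid\mathcal G_{j+1}),\qquad H_j''=n_j^{-1}\bar\Psi_j^{-1}V_j\eta_je_{g_j}^{\mathsf T}\bar\Psi_{j-1}.$$
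By (9), $|H_j'|\le C\vartheta_n/n$ and $E(|H_j''|^2\mid\mathcal G_{j+1})\le C\varepsilon_n^2/n$. The $H_j''$ are martingale differences as $j$ decreases. For any $\mathcal G_{i+1}$-measurable matrices $P_i$, the triangle inequality for $H'$ and Doob's inequality for $H''$ give
$$\Big\|\max_j\Big|\sum_{i=j}^JP_iH_i\Big|\Big\|_2\le C\vartheta_n\max_i\|P_i\|_2.\tag{20}$$

Define $Q_{J+1}=I$ and $Q_j=Q_{j+1}(I+H_j)$. Then
$$E(|Q_j|^2\mid\mathcal G_{j+1})\le|Q_{j+1}|^2\{(1+C\vartheta_n/n)^2+C\varepsilon_n^2/n\},$$
so $\max_j\|Q_j\|_2\le C$. We have $Q_j-I=\sum_{i\ge j}Q_{i+1}H_i$. Applying (20) with $P_i=Q_{i+1}$, and then with $P_i=Q_{i+1}-I$, gives
$$\big\|\max_j|Q_j-I|\big\|_2\le C\vartheta_n,\qquad\Big\|\max_j\Big|Q_j-I-\sum_{i\ge j}H_i\Big|\Big\|_2\le C\vartheta_n^2 .$$
Consequently, uniformly in $j$,
$$(I+H_j)\cdots(I+H_1)=Q_{j+1}^{-1}Q_1=I+\sum_{i\le j}H_i+O_p(\vartheta_n^2),\tag{21}$$
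and $\vartheta_n^2=o(\varepsilon_n)$.

*Step 3: the linear terms.* On the event (16),
$$V_i=W_i^{-1}-W_i^{-1}\Delta(Y_i)W_i^{-1}+O(B_n+\vartheta_n^2).$$
Up to $O(B_n+\vartheta_n^2)$, each entry of $\sum_{i\le j}H_i'$ is thus a sum of a fixed number of terms of the form
$$\Theta_j=n^{-1}\sum_{i\le j}\omega_i\Delta_{l,k}(Y_i),$$
with bounded $\mathcal Y$-measurable weights $\omega_i$. By (10),
$$|\operatorname{Cov}\{\Delta_{l,k}(s),\Delta_{l,k}(t)\mid\mathcal Y\}|\le C\varepsilon_n^2\{h+1(|s-t|\le2h)\}.$$
The count of censoring times in step 1 now gives $\|\Theta_j\|_2^2\le C\varepsilon_n^2(h+\delta_n)$.

Divide the indices into $L=\lceil(h+\delta_n)^{-1/2}\rceil$ consecutive blocks of at most $\lceil n/L\rceil$ elements. The maximum of $|\Theta_j|$ over the ends of the blocks is $O_p[\varepsilon_n\{L(h+\delta_n)\}^{1/2}]$. By the Cauchy–Schwarz inequality, the oscillation within every block is at most
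$$CL^{-1/2}\Big\{n^{-1}\sum_{i\le J}\Delta_{l,k}(Y_i)^2\Big\}^{1/2}=O_p(\varepsilon_nL^{-1/2}).$$
Hence $\max_j|\Theta_j|=o_p(\varepsilon_n)$.

Now consider $\sum_{i\le j}H_i''$. Replace $V_i$ by $W_i^{-1}$, $n_i$ by $nG_{g_i}(Y_i)$, and both $\bar\Psi_i$ and $\bar\Psi_{i-1}$ by $\Psi(Y_i)$. By Doob's inequality and (18), the error is uniformly $O_p\{(\vartheta_n+\delta_n)\varepsilon_n\}$. By (9), the coordinates of $\eta_i$ other than the last, $\eta_{i,d}$, contribute $O_p(h\varepsilon_n)$. Define
$$z_j=\Phi(Y_j)^{-1}e_d\,\frac{c_{g_j}(Y_j)\,\eta_{j,d}}{nG_{g_j}(Y_j)},\qquad\Xi_n(t)=\sum_{Y_j\le t}z_j .$$
Doob's inequality gives $\sup|\Xi_n|=O_p(\varepsilon_n)$.

Combining these estimates with (18), (19), (21) and $\hat p=p+O(\delta_n)$, we obtain $\sup|\hat\Psi-\Psi|=O_p(\varepsilon_n)$ and, uniformly on $\mathcal T$,
$$\hat c-c=\Psi\,\Xi_n+O_p(B_n)+o_p(\varepsilon_n).$$
By (3) and (8), again uniformly,
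$$\check\lambda(t)-\lambda(t)=e_1^{\mathsf T}\{\hat W(t)-W(t)\}\hat c(t)+e_1^{\mathsf T}\Phi(t)\Xi_n(t)+O_p(B_n)+o_p(\varepsilon_n).\tag{22}$$

*Step 4: conclusions.* For (i), sum the first identity in (4). Replace $\hat W(Y_j)$, $\xi_j$ and $n_j$ by $W_j$, $\bar b_j$ and $nG_{g_j}(Y_j)$. The error is uniformly $o_p(1)$, by (16), (9) and Doob's inequality. The uniform law of large numbers for bounded variables summed over $\{Y_j\le t\}$ then gives the claim.

For (ii), (15) shows that the first term on the right of (22) is $O_p(\varepsilon_n)$, both at each $t$ and in $L^1(\mathcal T)$. If $d\ge2$, then $(nh)^{-1/2}=h^{d-1}\varepsilon_n$, and (17) with $\iota$ small makes this term uniformly $o_p(\varepsilon_n)$.

For (iii), the $z_j$ are conditionally independent and centred. By (11) and the law of large numbers,
$$\varepsilon_n^{-2}\sum_{Y_j\le t}E(z_jz_j^{\mathsf T}\mid\mathcal Y)\to\Sigma(t)=\int_{y_0}^t\{\Phi(s)^{-1}e_d\}\{\Phi(s)^{-1}e_d\}^{\mathsf T}\sigma^2(s)\,ds.\tag{23}$$
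By (9),
$$\varepsilon_n^{-4}\sum_jE(|z_j|^4\mid\mathcal Y)\le C/(nh)\to0.\tag{24}$$
Partial sums of independent centred vectors that satisfy Lyapunov's condition, and whose covariance functions converge to a continuous limit, converge weakly to the continuous Gaussian martingale with that covariance (Jacod & Shiryaev, 2003, theorem VIII.3.33). Hence $\varepsilon_n^{-1}e_1^{\mathsf T}\Phi\,\Xi_n$ converges weakly to $U$. This proves the case $d\ge2$.

If $d=1$, the first term on the right of (22) equals $\sum_{k\in\mathcal S}c_k(t)\Delta_{1,k}(t)+o_p(\varepsilon_n)$. This sum involves only subjects with $Y_i>t$, so it is conditionally independent of $\Xi_n(t)$. The proportion of subjects with $t<Y_i\le t+h$ tends to zero. By (10), (11) and (6), the conditional variance of the sum, divided by $\varepsilon_n^2$, therefore converges to the first term of (12). Lyapunov's condition holds as in (24). ∎

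### Proof of theorem 3

By (4), (16) and the uniform consistency of $\hat\Psi$,
$$\sum_j|\hat z_j-z_j|^2\le o_p(1)\,n^{-2}\sum_j|\eta_j|^2+O_p(1)\,n^{-2}\sum_j\Big(1+\sum_{l<d}\eta_{j,l}^2\Big)=o_p(\varepsilon_n^2).$$
By (23), (24) and Chebyshev's inequality, $\varepsilon_n^{-2}\sum_{Y_j\le t}z_jz_j^{\mathsf T}\to\Sigma(t)$ in probability. Therefore
$$\varepsilon_n^{-2}\sum_{Y_j\le t}\hat z_j\hat z_j^{\mathsf T}\to\Sigma(t)\tag{25}$$
in probability. The convergence is uniform, because the quadratic forms are monotone in $t$ and $\Sigma$ is continuous. By (17), $e_1^{\mathsf T}\hat\Phi\to e_1^{\mathsf T}\Phi$ uniformly in probability. So the first sum in (5), divided by $\varepsilon_n^2$, converges to $\operatorname{Var}U(t)$.

The same use of (9), (11) and Chebyshev's inequality shows that $nh$ times the second sum in (5) converges to the first term of (12). For $d\ge2$ that sum is thus $o_p(\varepsilon_n^2)$. In both cases $se^2(t)/\varepsilon_n^2$ is consistent for the limiting variance, which proves the first claim.

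Given the data, $\varepsilon_n^{-1}\sum_{Y_j\le t}\zeta_j\hat z_j$ is Gaussian with independent increments, and its covariance is the left side of (25). Uniform convergence to a continuous limit implies $\max_j|\hat z_j|=o_p(\varepsilon_n)$, so Lyapunov's condition holds. Apply the limit theorem cited above along almost surely convergent subsequences. It shows that the conditional law of $U^*/\varepsilon_n$ converges in probability to the law of $U$.

Since $\Gamma(t,s)\sim(t-s)^{d-1}/(d-1)!$ uniformly as $t-s\downarrow0$, the process $U$ is non-degenerate when $\int\sigma^2>0$. The supremum norm of a non-degenerate centred continuous Gaussian process has a continuous distribution function that is strictly increasing on $(0,\infty)$. Thus $Q^*_{1-\alpha}/\varepsilon_n$ converges in probability to the $(1-\alpha)$ quantile of $\sup|U|$, and theorem 2(iii) gives the coverage. ∎

### Proof of theorem 4

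We compare independent censoring with a model in which the intensity begins to rise shortly before dropout. Put
$$\beta'=\max(\beta,d-1),\qquad h=n^{-1/(2\beta'+1)},\qquad\epsilon_1=c_1h^{\beta'-d+1},$$
where $c_1>0$ is small and $n$ is so large that $h<\min(1,y_0)$.

*Construction.* Take three independent variables. The label $g$ is uniform on $\{0,\dots,d\}$, $Y^*-y_0$ is standard exponential, and $\omega$ has an infinitely differentiable density with compact support in $(0,1)$. Put $Y=Y^*\wedge T_0$ and $Y^\circ=Y^*-h\omega$, and let $v$ be the hazard function of $Y^\circ$.

The density and survival function of $Y^\circ$ are those of $Y^*$ smoothed at scale $h$. Hence, on $[0,T_0]$, we have $0\le v\le1$ and $|v^{(l)}|\le C(l)h^{-l}$, and $v(s)=1$ for $s\ge y_0$. Let $D$ vanish before $Y^\circ$ and be the $(d-1)$-fold integral of
$$D^{(d-1)}(u)=1(Y^\circ\le u)+\int_0^u1(Y^\circ\le s)v(s)\,ds .$$
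Put $P_0=1$ and $P_k(u)=1+u^{k-1}$ for $1\le k\le d$. For $\epsilon\in\{0,\epsilon_1\}$, let $N$ be Poisson with intensity $\mu=P_g+\epsilon D$, given $(g,Y^*,\omega)$. The filtration reveals $g$ at time 0, the events as they occur, and $(Y^*,\omega)$ at time $Y^\circ$.

*Both models belong to $\mathcal P$.* Before $Y^\circ$, the events carry no information about $Y^\circ$. Hence
$$M(u)=\epsilon\Big\{1(Y^\circ\le u)-\int_0^u1(Y^\circ>s)v(s)\,ds\Big\}$$
is a martingale, and (A1) holds with $a=\epsilon v$ and all $\kappa_l=0$. Assumption (A2) holds because $Y^\circ<Y^*$. Assumption (A3) holds because $N$ is Poisson given $(g,Y^*,\omega)$. Condition (A4) is immediate, and the factorial moment bounds hold because $\mu$ is uniformly bounded.

To check smoothness, let $\bar D(u)=E\{D(u)\mid Y^*=y\}$ and $\psi(x)=P(\omega\ge x)$. Then $\bar D$ vanishes for $u\le y-h$, and
$$\bar D^{(d-1)}(u)=\psi\Big(\frac{y-u}h\Big)+\int_0^u\psi\Big(\frac{y-s}h\Big)v(s)\,ds .$$
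Thus $|\bar D^{(l)}(u)|\le C(l)h^{d-1-l}$ for all $l\ge0$ and $u\le y\wedge T_0$. Interpolating between the orders $\ell$ and $\ell+1$ bounds the Hölder norm of $\epsilon\bar D$ by $C\epsilon h^{d-1-\beta}\le Cc_1$. The bound is preserved by averaging over $y\ge T_0$, which covers the atom of $Y$ at $T_0$. So (A5) holds.

When $\epsilon=0$, the columns of $W$ are $\mathcal JP_k$. Subtracting column 0 from the others leaves a triangular matrix with a constant non-zero diagonal. When $\epsilon=\epsilon_1$, the entries change by at most $Cc_1$. So (A6) holds for small $c_1$.

*The two-point bound.* The law of $(g,Y^*,\omega)$ is the same in both models. Given these variables, the Kullback–Leibler divergence between the observed Poisson processes is at most
$$\int_0^Y\frac{\epsilon_1^2D(u)^2}{P_g(u)}\,du\le C\epsilon_1^2h^{2d-1},$$
because $D=0$ before $Y^*-h$ and $D\le Ch^{d-1}$ up to $Y^*$. The divergence between the two observed samples is therefore at most $Cn\epsilon_1^2h^{2d-1}=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $\tfrac12$.

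By (1), the two rates at $t$ differ by
$$\epsilon_1\int_0^t\frac{(t-s)^{d-1}}{(d-1)!}v(s)\,ds\ge\epsilon_1\frac{(t-y_0)^d}{d!}.$$
The two values of $\Lambda(t)$ differ by at least $\epsilon_1(t-y_0)^{d+1}/(d+1)!$. Under at least one of the two models, any estimator errs by half the separation or more with probability at least $\tfrac14$ (Tsybakov, 2009, chapter 2). Since $\epsilon_1=c_1n^{-(\beta-d+1)_+/(2\beta+1)}$, the theorem follows.

Finally, take $Y^\circ=Y^*$ and a small fixed $\epsilon$ in the same construction. All of (A1)–(A6) hold except that $M$ jumps at $Y$. The observed law is then free of $\epsilon$, whereas $\lambda(t)$ is not. This proves the remark after the theorem. ∎
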